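# How many idle nodes can a distributed second order method tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Distributed Quasi Newton (DQN) method with idling, each of $n$ networked nodes works at iteration $k$ with probability $p_k$. The method is known to converge when $p_k$ tends to one quickly. When $p_k$ stays below one, the known guarantee assumes that the iterates are bounded. We determine what the method computes for constant $p_k=p<1$, constant diagonal corrections, and a small penalty parameter. Idling and the second order correction, each harmless alone, together give unequal weights to the local costs. On some networks these weights grow exponentially with distance, so that almost all costs are ignored. Different coordinates can also receive different weights, and the method can then diverge on strongly convex quadratics, however small the step size. For corrections of size $\rho$ and condition number $\kappa$, stability is guaranteed if the expected number of idle nodes is at most $4/(\rho\sqrt\kappa)$. For $\kappa\ge9$, it can fail once this number reaches $72/(\rho\sqrt\kappa)$, however large the network. We also find all corrections that keep the weights equal. They form an explicit, locally computable family, and they tolerate any amount of idling.

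## I. Introduction

**Context and motivation.** Consider a network whose nodes minimize the sum of their local costs. Reference [3] reduces the work of a distributed gradient method by letting each node be active at iteration $k$ only with probability $p_k$. An active node divides its gradient by $p_k$, which makes the gradient right on average. Krklec Jerinkić, Jakovetić, Krejić and Bajović [1] carry this mechanism over to the second order method DQN [2]. They prove convergence to the solution of a penalized problem, with penalty parameter $\alpha$, when $1-p_k=O(k^{-1-\zeta})$ for some $\zeta>0$.

In practice $p_k$ may stay below one, for instance because nodes fail. For this case, [1] assumes mean square boundedness of the iterates and derives convergence to a neighborhood of the solution. The bound on the squared radius is proportional to $1-\inf_k p_k$ and does not shrink with $\alpha$. One might expect that boundedness is automatic, and that a finer analysis would show an error that vanishes with $\alpha$.

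However, a DQN iteration has two communication rounds. The nodes first exchange estimates and compute local directions. They then exchange the directions and correct them. Both rounds use the *same* random set of active nodes, and division by $p_k$ does not account for this dependence. We therefore ask which problem the method solves when idling persists, and how many idle nodes it can tolerate.

**Contributions.** We take $p_k=p\in(0,1)$, put $q=1-p$, and let the corrections be constant diagonal matrices with nonnegative gains. This includes both corrections used in the experiments of [1].

1. *The limit.* With scalar corrections and small $\alpha$, the iterates are bounded for every step size $\varepsilon\le1$. They approach the minimizer of a weighted sum $\sum_i\pi_if_i$, up to mean square error $O(\alpha)$. The weights do not depend on $\alpha$ or $\varepsilon$. We give all gains for which the weights are equal. The nonzero correction used in [1] has this property only if all self-weights of the network coincide (Theorem IV.3).

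2. *A ratchet effect.* There are trees of bounded degree, with the weight rule and the correction of [1], on which $\pi_i$ grows exponentially from one end to the other. For a gain $\rho$, ninety-nine percent of the weight lies on $O(1/(\rho q))$ nodes, whatever the size of the tree (Theorem IV.4).

3. *A stability threshold.* With diagonal gains in $[0,\rho]$, the worst case threshold between stability and exponential divergence is
$$nq\asymp\frac1{\rho\sqrt\kappa}$$
(Theorem IV.5). Thus the method tolerates a bounded *number* of idle nodes, and no fixed *fraction* of them. The divergent instances satisfy the safeguarding condition of [1], [2], so the boundedness assumption in [1] cannot be dropped.

We also show that the bias occurs when the same idling mechanism is used in the Network Newton method [4].

**Brief literature review.** The closest work is [1], whose error bound for persisting idling does not identify the limit. The asynchronous Newton-type methods in [5], [6] store information received from neighbors, and they follow different activation models.

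Weighted limits are familiar for first order methods. They arise from unequal activation or asymmetric combination rules [7], [8], and from unequal amounts of local work [9]. Node-dependent adaptive step sizes can also destroy convergence to the solution [10]. In [8], the bias is removed by dividing each step size by the activation probability. In our setting that division has already been made, all nodes have the same activation probability, and every realized weight matrix is symmetric and doubly stochastic. To our knowledge, the bias that remains, its exponential growth and the stability threshold have not been described before.

The sensitivity of consensus weights to perturbations is studied in [11]. Directed motion in periodic media, and its creation by random switching, are classical phenomena [12], [13], from which we borrow the word ratchet. Our proofs use three further known ideas: entrywise perturbation bounds for Markov chains [14], a quadratic comparison function for random averaging [15], and the positivity of a product of two well conditioned positive definite matrices [16].

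**Paper organization.** Section II gives the model and the algorithm. Section III defines and estimates the weights. Section IV contains the convergence analysis and the main results. Section V treats Network Newton, Section VI works out an example, and Section VII concludes.

## II. Model and preliminaries

### A. Optimization–network model

The nodes seek the solution $x^*$ of
$$\min_{y\in\mathbb R^m}\ f(y)=\sum_{i=1}^nf_i(y).\tag{1}$$

**Assumption A1.** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $0<\mu\le L$.

We write $\kappa=L/\mu$ and $\beta=(\kappa-1)/(\kappa+1)$.

**Assumption A2.** The network is a connected, undirected, simple graph with $n\ge3$ nodes.

**Assumption A3.** The matrix $W=[w_{ij}]$ is symmetric and stochastic, with $w_{ii}>0$. For $i\ne j$, we have $w_{ij}>0$ exactly when $\{i,j\}$ is an edge.

Let $O_i$ be the set of neighbors of $i$, and let $d_i=1-w_{ii}\in(0,1)$. Let $D=\operatorname{diag}(d_i)$, let $G$ be the off-diagonal part of $W$, and let $\mathcal L=D-G$. The *Laplacian with edge weights* $c_{ij}$ is $\sum_{\{i,j\}}c_{ij}(e_i-e_j)(e_i-e_j)^T$, where the sum runs over the edges. For positive edge weights, its null space is spanned by the all-ones vector $\mathbf 1$. The matrix $\mathcal L$ is the Laplacian with edge weights $w_{ij}$.

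We use two standard facts. The first is the Markov chain tree theorem [17], and the second is a form of the Perron–Frobenius theorem [18].

**Lemma II.1.** Let $K$ be an irreducible matrix with nonpositive off-diagonal entries.

(a) If $K\mathbf 1=0$, the left null space of $K$ is spanned by the positive vector $v$ with $v_i=\sum_{\mathcal T}\prod_{(j,l)\in\mathcal T}(-K_{jl})$. The sum runs over the spanning trees $\mathcal T$ whose arcs are all directed towards $i$.

(b) The matrix $-K$ has a real eigenvalue with a positive left eigenvector.

### B. Algorithm DQN with idling

Let the $\xi_i^k$ be independent Bernoulli variables with mean $p$. Node $i$ is active at iteration $k$ if $\xi_i^k=1$. For $i\neq j$, put $w_{ij}^k=w_{ij}\xi_i^k\xi_j^k$. Node $i$ has a fixed correction matrix $\Gamma_i=\operatorname{diag}(\gamma_{i1},\dots,\gamma_{im})$, whose entries we call *gains*.

**Algorithm 1: DQN with persisting idling.** Fix $\alpha,\varepsilon>0$ and a deterministic starting point. At iteration $k$, idle nodes keep their estimates, and each active node $i$ does the following.

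1. It exchanges estimates with its active neighbors and computes
$$g_i^k=\big(\alpha\nabla^2f_i(x_i^k)+d_iI\big)^{-1}\Big[\frac\alpha p\nabla f_i(x_i^k)+\sum_{j\in O_i}w_{ij}^k(x_i^k-x_j^k)\Big].$$
2. It exchanges these directions with its active neighbors and sets
$$x_i^{k+1}=x_i^k-\varepsilon\Big(g_i^k+\Gamma_i\sum_{j\in O_i}w_{ij}^kg_j^k\Big).$$

This is Algorithm 3 of [1] with $p_k=p$, $\theta=0$ and $\Lambda_i^k=-\Gamma_i$. The experiments in [1] use $\theta=0$, $\varepsilon=1$, and either $\Gamma_i=0$ or $\Gamma_i=I$.

**Assumption A4.** We have $0<p<1$, all gains are nonnegative, and $\eta:=\max_{i,r}\gamma_{ir}d_i<1$.

Gains in $[0,1]$ always satisfy this condition.

Let $G_k$ have off-diagonal entries $w_{ij}^k$ and zero diagonal. Let $d_i^k\le d_i$ be its row sums, and put
$$D_k=\operatorname{diag}(d_i^k),\qquad \mathcal L_k=D_k-G_k,\qquad Y_k=\operatorname{diag}(\xi_i^k).$$
For a fixed coordinate $r$, write $\gamma_i=\gamma_{ir}$, $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ and $P_k=I+\Gamma G_k$.

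A blackboard bold letter denotes the $nm\times nm$ matrix that applies the corresponding $n\times n$ matrix to each coordinate, using the gains of that coordinate. In particular, $\mathbb L_k=\mathcal L_k\otimes I$. With $F(x)=\sum_if_i(x_i)$ and $\mathbb A_k=\alpha\nabla^2F(x^k)+\mathbb D$, the algorithm reads
$$x^{k+1}=x^k-\varepsilon\,\mathbb P_k\mathbb A_k^{-1}h^k,\qquad h^k=\frac\alpha p\mathbb Y_k\nabla F(x^k)+\mathbb L_kx^k.\tag{2}$$

## III. Weights induced by idling

Throughout this section, A2–A4 hold and the coordinate is fixed.

### A. The mean iteration

Define
$$K_k=P_kD^{-1}\mathcal L_k,\qquad R_k=\tfrac1pP_kD^{-1}Y_k.$$
Since $\|\mathbb A_k^{-1}-\mathbb D^{-1}\|\le\alpha L/\min_id_i^2$, recursion (2) becomes
$$x^{k+1}=(\mathbb I-\varepsilon\mathbb K_k)x^k-\varepsilon\alpha\big(\mathbb R_k\nabla F(x^k)+\psi^k\big),\qquad\|\psi^k\|\le\mathcal C\|h^k\|.\tag{3}$$
Here and below, $\mathcal C$ denotes a constant independent of $\alpha$, $\varepsilon$, $k$ and $x^0$. Its value may change from line to line.

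Let $\mathcal L'$ be the Laplacian with edge weights $w_{ij}^2/(d_id_j)$.

**Lemma III.1.** For every activation pattern,
$$K_k\mathbf 1=0,\qquad-[K_k]_{ij}\ge(1-\eta)\frac{w_{ij}^k}{d_i}\quad(j\ne i),\qquad[K_k]_{ii}\le\frac{d_i^k}{d_i}.\tag{4}$$
Moreover, $E(R_k)=R$ and $E(K_k)=p^2K$, where
$$R=(I+p\Gamma G)D^{-1},\qquad K=R\mathcal L-q\,\Gamma D\mathcal L'.\tag{5}$$

*Proof.* Clearly $K_k\mathbf 1=0$. Multiplying out, we get, for $j\ne i$,
$$-[K_k]_{ij}=w_{ij}^k\Big(\frac1{d_i}-\gamma_i\frac{d_j^k}{d_j}\Big)+\gamma_i\sum_{l\in O_i\cap O_j}\frac{w_{il}^kw_{lj}^k}{d_l},\qquad[K_k]_{ii}=\frac{d_i^k}{d_i}-\gamma_i\sum_{l\in O_i}\frac{(w_{il}^k)^2}{d_l}.$$
This gives (4). The formula for $E(R_k)$ follows from $G_kD^{-1}Y_k=G_kD^{-1}$ and $E(G_k)=p^2G$.

For an edge $e=\{i,j\}$, let $G_e=w_{ij}(e_ie_j^T+e_je_i^T)$ and $\mathcal L_e=w_{ij}(e_i-e_j)(e_i-e_j)^T$. Then $G_kD^{-1}\mathcal L_k$ is the sum of $G_eD^{-1}\mathcal L_{e'}$ over all ordered pairs of active edges. Disjoint edges contribute zero. Two distinct adjacent edges are both active with probability $p^3$. A single edge is active with probability $p^2=p^3+p^2q$. Hence
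$$E(G_kD^{-1}\mathcal L_k)=p^3GD^{-1}\mathcal L+p^2q\sum_eG_eD^{-1}\mathcal L_e.\tag{6}$$
Finally,
$$G_eD^{-1}\mathcal L_e=w_{ij}^2\Big(\frac{e_j}{d_i}-\frac{e_i}{d_j}\Big)(e_i-e_j)^T=-\frac{w_{ij}^2}{d_id_j}\,D(e_i-e_j)(e_i-e_j)^T.$$
The last sum in (6) is therefore $-D\mathcal L'$, and (5) follows. $\square$

By (4) and Lemma II.1, the matrix $K$ has a positive left null vector $v$, unique up to scale. We define the **weights** by $\pi=R^Tv$, that is,
$$d_i\pi_i=v_i+p\sum_{j\in O_i}w_{ij}\gamma_jv_j.\tag{7}$$
They are positive, and they depend only on $W$, $p$ and the gains. With $u_i=\gamma_id_iv_i$, the equation $K^Tv=0$ takes the form
$$\mathcal L\pi=q\,\mathcal L'u.\tag{8}$$
The right side of (8) vanishes if there is no idling, and also if there is no correction. In both cases the weights are equal.

### B. Estimates of the weights

The first estimate holds on every network. It uses the perturbation principle of [14].

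**Lemma III.2.** We have
$$\frac{\max_i\pi_i}{\min_i\pi_i}\le\chi:=\Big(1+\frac{q\eta}{1-\eta}\Big)^{n-1}.$$

*Proof.* The matrix $R\mathcal L$ equals $K_k$ for the gains $p\gamma_i$ when all nodes are active. By (4), $-[R\mathcal L]_{ij}\ge(1-p\eta)w_{ij}/d_i$ for $j\ne i$. By (5),
$$0\le K_{ij}-[R\mathcal L]_{ij}=q\gamma_i\frac{w_{ij}^2}{d_j}\le q\eta\frac{w_{ij}}{d_i}.$$
So the off-diagonal entries of $K$ are those of $R\mathcal L$, multiplied by factors between $(1-\eta)/(1-p\eta)$ and $1$.

Let $v$ and $v'$ be the vectors that Lemma II.1(a) assigns to $K$ and $R\mathcal L$. A spanning tree has $n-1$ arcs, so $\chi^{-1}v'\le v\le v'$ entrywise. Since $R$ is nonnegative, $\chi^{-1}R^Tv'\le\pi\le R^Tv'$. The vector $R^Tv'$ is constant, because $\mathcal LR^Tv'=0$. $\square$

On a tree, the weights can be followed edge by edge. Put
$$\nu_i=\frac{v_i}{d_i\pi_i},\qquad\lambda_{ij}=\frac{w_{ij}d_i}{d_j},\qquad\phi_{ij}=\pi_i\,(1-q\gamma_i\nu_i\lambda_{ij}).$$

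**Lemma III.3.** Let the network be a tree. Then, for every edge $\{i,j\}$,
$$\phi_{ij}=\phi_{ji},\qquad(1-q\eta)\pi_i\le\phi_{ij}\le\pi_i.\tag{9}$$
Moreover, for every node $i$,
$$1-\frac1{d_i}\sum_{j\in O_i}w_{ij}\gamma_jd_j\le\nu_i\le1.\tag{10}$$

*Proof.* Row $i$ of (8) says that $\sum_{j\in O_i}w_{ij}(\phi_{ij}-\phi_{ji})=0$. Sum these equations over all nodes on one side of a given edge. Only the term of that edge survives, so $\phi_{ij}=\phi_{ji}$. By (7), $0<\nu_i\le1$. Since $w_{ij}\le d_j$, we have $\gamma_i\lambda_{ij}\le\eta$, which completes the proof of (9).

For a neighbor $j$ of $i$, (9) gives $v_j\le d_j\pi_j\le d_j\pi_i/(1-q\eta)$. Insert this in (7) and use $p\le1-q\eta$ to obtain (10). $\square$

## IV. Convergence analysis

We first prove a sufficient condition for stability and a sufficient condition for divergence, both in terms of the weights. We then combine them with Section III to obtain the main results, Theorems IV.3–IV.5.

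Let $v^r$ and $\pi^r$ be the vectors of Section III for coordinate $r$. Define
$$\Pi_i=\operatorname{diag}(\pi_i^1,\dots,\pi_i^m),\qquad\Psi(y)=\sum_{i=1}^n\Pi_i\nabla f_i(y).$$
The zeros of $\Psi$ do not depend on how the vectors $v^r$ are scaled. In general, $\Psi$ is not a gradient.

### A. Mean square boundedness of the iterates

**Theorem IV.1.** Let A1–A4 hold. Suppose that, for some scaling of the vectors $v^r$ and some $\mu_\pi>0$,
$$(y-y')^T\big(\Psi(y)-\Psi(y')\big)\ge\mu_\pi\|y-y'\|^2\quad\text{for all }y,y'.\tag{11}$$
Let $x^\pi$ be the unique zero of $\Psi$, and let $g_\pi=\|\nabla F(\mathbf 1\otimes x^\pi)\|$. There are $\alpha_0,c_0,\mathcal C>0$ such that, for all $\alpha\in(0,\alpha_0]$, $\varepsilon\in(0,1]$ and $k\ge0$,
$$E\|x^k-\mathbf 1\otimes x^\pi\|^2\le\mathcal C\Big[(1-c_0\varepsilon\alpha)^k\|x^0-\mathbf 1\otimes x^\pi\|^2+\alpha g_\pi^2\Big].\tag{12}$$

*Proof.* A continuous map that satisfies (11) has exactly one zero. We use the inner product $\langle x,x'\rangle_v=\sum_{i,r}v_i^rx_{ir}x'_{ir}$. Fix $k$ and condition on $x^k$. Write
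$$\tilde x=x^k-\mathbf 1\otimes x^\pi=\mathbf 1\otimes z+\hat x,\qquad\sum_i\hat x_i=0,$$
and put $\delta=\|\hat x\|$ and $S=\|z\|+\delta+g_\pi$. For $\alpha\le1$,
$$\|\nabla F(x^k)\|\le\mathcal CS,\qquad\|\psi^k\|\le\mathcal C(\delta+\alpha S).\tag{13}$$

We start with the averaging part of (3), using the comparison function of [15]. Fix a coordinate and let $M=I-\varepsilon K_k$. By (4), $M$ is a stochastic matrix. Hence, for $y\in\mathbb R^n$,
$$[My]_i^2=\sum_jM_{ij}y_j^2-\sum_{j<l}M_{ij}M_{il}(y_j-y_l)^2.$$
Since $v^TE(M)=v^T$, we obtain
$$E\sum_iv_i[My]_i^2=\sum_iv_iy_i^2-E\sum_iv_i\sum_{j<l}M_{ij}M_{il}(y_j-y_l)^2.$$

As $n\ge3$, every edge $\{i,j\}$ has an endpoint, say $i$, of degree at least two. With probability $p^2q^{n-2}>0$, the active nodes are exactly $i$ and $j$. On this event, (4) gives $M_{ij}\ge\varepsilon(1-\eta)w_{ij}/d_i$ and $M_{ii}\ge1-w_{ij}/d_i>0$. These events are disjoint for different edges. So the subtracted term is at least a constant times $\varepsilon\sum_{\{i,j\}}(y_i-y_j)^2$. By connectivity, there is $c_1>0$ such that
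$$E\|\mathbb M\tilde x\|_v^2\le\|\tilde x\|_v^2-c_1\varepsilon\delta^2.\tag{14}$$

Next we estimate the cross term. We have $\mathbb M\tilde x=\mathbf 1\otimes z+\mathbb M\hat x$. By the definition of the weights, A1 and (11),
$$E\langle\mathbf 1\otimes z,\mathbb R_k\nabla F(x^k)\rangle_v=z^T\sum_i\Pi_i\nabla f_i(x_i^k)\ge z^T\Psi(x^\pi+z)-\mathcal C\|z\|\delta\ge\mu_\pi\|z\|^2-\mathcal CS\delta.$$
By (13), the remaining parts of the cross term are at most $\mathcal C(S\delta+\alpha S^2)$ in absolute value. Also, $\|\mathbb R_k\nabla F(x^k)+\psi^k\|\le\mathcal CS$. Squaring (3) and using (14), we get
$$E\|x^{k+1}-\mathbf 1\otimes x^\pi\|_v^2\le\|\tilde x\|_v^2-\varepsilon\big[c_1\delta^2+2\alpha\mu_\pi\|z\|^2-\mathcal C\alpha S\delta-\mathcal C\alpha^2S^2\big].$$

Young's inequality bounds $\mathcal C\alpha S\delta$ by $c_1\delta^2/2$ plus a constant times $\alpha^2S^2$. Further, $S^2\le3(\|z\|^2+\delta^2+g_\pi^2)$. For small $\alpha$, the bracket is thus at least $c_0\alpha\|\tilde x\|_v^2-\mathcal C\alpha^2g_\pi^2$ for some $c_0>0$. Taking total expectations and unwinding the recursion gives (12). $\square$

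### B. A criterion for divergence

**Theorem IV.2.** Let A2–A4 hold, with $m=2$ and $\kappa>1$. Scale $\pi^1$ and $\pi^2$ to sum to one. Suppose that some set $T$ of nodes satisfies
$$\Delta:=\sum_{i\in T}(\pi_i^1-\pi_i^2)>\frac{2\sqrt\kappa}{\kappa-1}.\tag{15}$$
Then there are costs $f_i(y)=\frac12y^TH_iy$ satisfying A1 such that the following holds for all sufficiently small $\alpha$ and every $x^0$ with positive entries.

(a) For every $\varepsilon>0$, $\|E(x^k)\|$ grows at least geometrically.

(b) For every sufficiently small $\varepsilon>0$, $\|x^k\|$ almost surely grows at least geometrically.

*Proof.* Let $\sigma_i=1$ for $i\in T$ and $\sigma_i=-1$ otherwise. Put $t=\beta/\sqrt{1+\Delta^2}$ and
$$H_i=\frac{L+\mu}2\begin{pmatrix}1-\sigma_i\Delta t&-t\\-t&1+\sigma_i\Delta t\end{pmatrix}.$$
The eigenvalues of $H_i$ are $\mu$ and $L$. The matrix $J=\sum_i\Pi_iH_i$ is symmetric, with negative off-diagonal entries. By (15),
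$$\mathbf 1^TJ\mathbf 1=(L+\mu)\big(1-\beta\sqrt{1+\Delta^2}\big)<0.$$
Hence its smallest eigenvalue is negative and has a positive eigenvector $z$. In particular, both entries of $Jz$ are negative.

Let $\mathbb H$ be block diagonal with blocks $H_i$, and let $\mathbb A=\alpha\mathbb H+\mathbb D$. Then (2) becomes $x^{k+1}=(\mathbb I+\varepsilon\mathbb Q_k)x^k$. The matrices
$$\mathbb Q_k=-\mathbb P_k\mathbb A^{-1}\Big(\frac\alpha p\mathbb Y_k\mathbb H+\mathbb L_k\Big)=\mathbb P_k\mathbb A^{-1}\Big(\frac1p\mathbb Y_k\mathbb D-\mathbb D_k+\mathbb G_k\Big)-\frac1p\mathbb P_k\mathbb Y_k\tag{16}$$
are independent and identically distributed, and they do not depend on $\varepsilon$.

We claim that $\mathbb Q_k$ has nonnegative off-diagonal entries for small $\alpha$. Each diagonal block of $\mathbb A$ is a positive definite $2\times2$ matrix with negative off-diagonal entries, so its inverse has positive entries. The first term on the right of (16) is therefore nonnegative. Off the diagonal, the second term is nonzero only at entries that join the same coordinate of two active neighbors. As $\alpha\to0$, we have $\mathbb Q_k\to-\mathbb K_k$, and these entries of the limit are strictly positive by (4). There are finitely many activation patterns, so the claim follows.

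The entries that join the two coordinates of an active node are also strictly positive, because $d_i/p>d_i^k$. Thus $\mathbb Q=E(\mathbb Q_k)$ is irreducible. By Lemma II.1(b), $\ell^T\mathbb Q=\omega\ell^T$ for a positive vector $\ell$ and a real number $\omega$.

We now show that $\omega>0$. Put $b=-\mathbb R\mathbb H(\mathbf 1\otimes z)$. By Lemma III.1,
$$\mathbb Q=-p^2\mathbb K+O(\alpha),\qquad\mathbb Q(\mathbf 1\otimes z)=\alpha b+O(\alpha^2).$$
The part of $b$ that belongs to coordinate $r$ has inner product $-[Jz]_r>0$ with $v^r$. The range of the corresponding matrix $K$ is the orthogonal complement of $v^r$. Hence there is $y'$, independent of $\alpha$, such that $b-p^2\mathbb Ky'$ has positive entries. For small $\alpha$, both $y=\mathbf 1\otimes z+\alpha y'$ and
$$\mathbb Qy=\alpha(b-p^2\mathbb Ky')+O(\alpha^2)$$
have positive entries. So $\omega\,\ell^Ty=\ell^T\mathbb Qy>0$.

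Claim (a) follows from $\ell^TE(x^k)=(1+\varepsilon\omega)^k\ell^Tx^0$.

For (b), fix $\alpha$. Choose $\mathcal C_0$ such that, for every activation pattern, the diagonal entries of $\mathbb Q_k$ are at least $-\mathcal C_0$ and $|\ell^T\mathbb Q_k|\le\mathcal C_0\ell^T$ entrywise. Let $\varepsilon<\min\{1/(2\mathcal C_0),\,\omega/\mathcal C_0^2\}$. Then all iterates have positive entries, and
$$\ell^Tx^{k+1}=(1+\varepsilon Z_k)\,\ell^Tx^k,\qquad|Z_k|\le\mathcal C_0,\qquad E(Z_k\mid x^0,\dots,x^k)=\omega.$$
We have $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. The strong law for bounded martingale differences now gives, almost surely,
$$\liminf_{k\to\infty}\frac1k\log\ell^Tx^k\ge\varepsilon\omega-\varepsilon^2\mathcal C_0^2>0.\qquad\square$$

### C. Main results

Call the gains *consistent* if $x^\pi=x^*$ for all costs that satisfy A1. Put $s_i=\sum_{j\in O_i}w_{ij}/d_j$.

**Theorem IV.3.** Let A1–A4 hold, and let $\Gamma_i=\gamma_iI$.

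(a) The bound (12) holds, where $x^\pi$ is the minimizer of $\sum_i\pi_if_i$.

(b) The gains are consistent if and only if, for some $c$ with $0\le c<\min_id_i/(1+ps_i)$,
$$\gamma_i=\frac c{d_i\,(d_i-pc\,s_i)},\qquad i=1,\dots,n.\tag{17}$$
Every $c$ in this range gives gains that satisfy A4.

(c) Equal gains $\gamma_i=\rho>0$ are consistent if and only if $w_{11}=\dots=w_{nn}$.

*Proof.* Take the same $v$ for all coordinates. Then $\Psi$ is the gradient of the strongly convex function $\sum_i\pi_if_i$, so (a) follows from Theorem IV.1.

The costs $f_i(y)=\frac\mu2\|y-b_i\|^2$ show that the gains are consistent exactly when $\pi$ is constant. By (8), this happens exactly when $u$ is constant. Suppose that $\pi=\mathbf 1$ and $u=c\mathbf 1$. Then $\gamma_jv_j=c/d_j$, so (7) gives $v_i=d_i-pcs_i>0$. This is (17). The condition $\gamma_id_i<1$ is then equivalent to $c(1+ps_i)<d_i$.

Conversely, let (17) hold with $c$ in the stated range, and set $v_i=d_i-pcs_i$. Then $u=c\mathbf 1$ and $R^Tv=\mathbf 1$. By (5), $K^Tv=0$, and therefore $\pi=\mathbf 1$. This proves (b).

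If all $d_i$ equal $d$, then $s_i=1$, and $c=\rho d^2/(1+p\rho d)$ gives $\gamma_i=\rho$. Conversely, if $\gamma_i=\rho$ in (17), then
$$\frac1c=\frac1{\rho d_i^2}+p\frac{s_i}{d_i},\qquad\frac1{d_{\max}}\le\frac{s_i}{d_i}\le\frac1{d_{\min}}.$$
Comparing a node with the smallest $d_i$ and a node with the largest, we get
$$\frac1{d_{\min}^2}-\frac1{d_{\max}^2}\le p\rho\Big(\frac1{d_{\min}}-\frac1{d_{\max}}\Big).$$
If $d_{\min}<d_{\max}$, this forces $\rho>1/d_{\max}$, contrary to A4. $\square$

Once $c$ is agreed on, node $i$ can compute (17) from $p$, its own row of $W$, and the self-weights of its neighbors. With these gains, the mean square distance to $x^*$ is eventually $O(\alpha)$ for every $p\in(0,1)$, even with the full step $\varepsilon=1$. The correction also keeps an effect on the speed. Since $\sum_is_i=n$, at a consensus point $\mathbf 1\otimes y$ the expected move of the $v$-weighted mean is
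$$-\frac{\varepsilon\alpha}{\sum_id_i-pcn}\nabla f(y)+O(\alpha^2),$$
whose leading term grows with $c$.

Our second main result shows how far other gains can be from consistency. A *cell* consists of a path $\mathsf H$–$\mathsf A$–$\mathsf B$, thirteen leaves attached to $\mathsf H$, and one leaf attached to $\mathsf B$. Take $N\ge4$ cells and join $\mathsf B_t$ to $\mathsf H_{t+1}$ for $t<N$. This gives a tree with $n=17N$ nodes. We use the edge weights of the experiments in [1],
$$w_{ij}=\frac1{2(1+\max\{\deg i,\deg j\})}.\tag{18}$$

**Theorem IV.4.** On this tree, let $\Gamma_i=\rho I$ with $\rho\in(0,1]$, and let $p\in(0,1)$. Put $\tau=\rho q$. If node $i$ is in cell $s$ and node $j$ is in cell $t\ge s$, then
$$\pi_j\ge\pi_i\exp\Big(\tau\Big(\frac{t-s}{17}-15\Big)\Big).\tag{19}$$
Consequently, the nodes outside the last $l$ cells carry at most a fraction $\exp(\tau(15-l/17))$ of the total weight.

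*Proof.* Let $\phi_t$ be the value of $\phi$ on the edge $\{\mathsf H_t,\mathsf A_t\}$. Fix $t$ with $2\le t\le N-2$. We pass from this edge to $\{\mathsf H_{t+1},\mathsf A_{t+1}\}$ through the nodes $\mathsf A_t$, $\mathsf B_t$ and $\mathsf H_{t+1}$. Here the edges at a node $\mathsf H$ have weight $1/32$, and the other edges have weight $1/8$. Thus
$$d_{\mathsf H}=\tfrac{15}{32},\qquad d_{\mathsf A}=\tfrac5{32},\qquad d_{\mathsf B}=\tfrac9{32},$$
and the leaf at $\mathsf B$ has $d=4/32$.

By Lemma III.3, passing through node $i$ multiplies $\phi$ by
$$\frac{1-\tau\nu_i\lambda_{\rm out}}{1-\tau\nu_i\lambda_{\rm in}},$$
where $\lambda_{\rm in}$ and $\lambda_{\rm out}$ are the values of $\lambda_{ij}$ for the previous and the next node $j$:

| node $i$ | $\lambda_{\rm in}$ | $\lambda_{\rm out}$ |
|---|---|---|
| $\mathsf A_t$ | $1/96$ | $5/72$ |
| $\mathsf B_t$ | $9/40$ | $3/160$ |
| $\mathsf H_{t+1}$ | $5/96$ | $3/32$ |

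By (10), all $\nu_i\le1$, and
$$\nu_{\mathsf B}\ge1-\frac{4\cdot5+4\cdot4+1\cdot15}{32\cdot9}=\frac{79}{96}.$$
For $0\le a\le b<1$, we have $b-a\le\log\frac{1-a}{1-b}\le\frac{b-a}{1-b}$. We use the lower bound at $\mathsf B$, and the upper bound at $\mathsf A$ and $\mathsf H$. This gives
$$\log\frac{\phi_{t+1}}{\phi_t}\ge\tau\Big(\frac{79}{96}\cdot\frac{33}{160}-\frac{17}{268}-\frac4{87}\Big)>\frac\tau{17}.\tag{20}$$

Rule (18) gives $d_i<1/2$, so $\eta\le\rho/2$ and $-\log(1-q\eta)\le\tau$. By (9), $\log\pi$ changes by at most $\tau$ along any edge, and $|\log\phi_{ij}-\log\pi_i|\le\tau$. Let $s'$ be the index in $\{2,\dots,N-1\}$ nearest to $s$, and define $t'$ likewise. Node $i$ is within distance six of $\mathsf H_{s'}$, so $|\log\pi_i-\log\phi_{s'}|\le7\tau$. The same holds for $j$ and $t'$. Since $t'-s'\ge\max\{t-s-2,0\}$, inequality (19) follows from (20).

For the last claim, apply (19) to each node in the first $N-l$ cells and its copy $l$ cells later, and sum. $\square$

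For example, take $l=\lceil17(15+5/\tau)\rceil$ and $f_i(y)=\frac12(y-b_i)^2$. Let $b_i=1$ in the last $l$ cells and $b_i=0$ elsewhere. Then $x^\pi>0.99$ for every $N>l$, while $x^*=l/N$ tends to zero as $N$ grows. By Lemma III.2, the order $\rho qn$ of the exponent in (19) is the largest possible under rule (18).

Our third main result is the stability threshold. Note that $nq$ is the expected number of idle nodes per iteration.

**Theorem IV.5.** Let $p\in(0,1)$ and $\rho\in(0,1]$. Consider networks that satisfy A2 and A3 with $w_{ii}\ge1/2$, and diagonal corrections with gains in $[0,\rho]$.

(a) If $nq\le4/(\rho\sqrt\kappa)$, then (12) holds for every such network, every such correction, and all costs that satisfy A1.

(b) Let $\kappa\ge9$, let $n$ be a multiple of four, and let $nq\ge72/(\rho\sqrt\kappa)$. Then there are such a network (a path), such a correction, and quadratic costs on $\mathbb R^2$ that satisfy A1, for which both conclusions of Theorem IV.2 hold.

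*Proof.* For (a), we have $\eta\le\rho/2\le1/2$. Lemma III.2 gives $\log\chi\le(n-1)q\rho<4/\sqrt\kappa$. Scale each $v^r$ so that all weights lie in $[1-\vartheta,1+\vartheta]$, where $\vartheta=(\chi-1)/(\chi+1)$. Then
$$\vartheta=\tanh\Big(\frac{\log\chi}2\Big)<\tanh\frac2{\sqrt\kappa}\le\frac{2\sqrt\kappa}{\kappa+1}=\sqrt{1-\beta^2}.$$
The second inequality follows from the doubling formula for $\tanh$ and from $\tanh s\le s$.

We now use the principle of [16]. Let $z\ne0$, and let $H$ be symmetric with $\mu I\preceq H\preceq LI$. Then
$$\|\Pi_iz-z\|\le\vartheta\|z\|,\qquad\Big\|\frac2{L+\mu}Hz-z\Big\|\le\beta\|z\|.$$
So the angle between $\Pi_iz$ and $Hz$ is at most $\varphi=\arcsin\vartheta+\arcsin\beta$. This angle is acute, because $\vartheta^2+\beta^2<1$. Therefore
$$z^T\Pi_iHz\ge\mu(1-\vartheta)\cos\varphi\,\|z\|^2.$$
Integrating the Hessians along a segment gives (11), and Theorem IV.1 applies.

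For (b), take the path $1,\dots,n$. Give the edges $\{2t-1,2t\}$ weight $9/20$, and the edges $\{2t,2t+1\}$ weight $1/20$. Then $d_1=d_n=9/20$, and all other $d_i$ equal $1/2$. Let
$$\Gamma_i=\operatorname{diag}(\rho,0)\ \text{ for even }i,\qquad\Gamma_i=\operatorname{diag}(0,\rho)\ \text{ for odd }i.$$

Consider the first coordinate, and put $\tau=\rho q$. The neighbors of an even node $i$ have zero gain. Hence $\nu_i=1$ by (10), and (9) gives
$$\pi_j^1=\pi_i^1(1-\tau\lambda_{ij}),\qquad j=i\pm1.$$
For even $i$, we have $\lambda_{i,i+1}=1/20$ and $\lambda_{i,i-1}\ge2/5$, including at the ends of the path. It follows that, for every $j\le n-2$,
$$\frac{\pi_{j+2}^1}{\pi_j^1}\ge\frac{1-\tau/20}{1-2\tau/5}\ge e^{\tau/3}.$$

Let $T$ be the right half of the path. A shift by $n/2$ consists of $n/4$ such double steps. So $T$ has at least $e^{\tau n/12}$ times the $\pi^1$-weight of its complement. The reflection $i\mapsto n+1-i$ preserves $W$ and exchanges the gains of the two coordinates. Hence the $\pi^2$-weight of $T$ is the $\pi^1$-weight of its complement, and
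$$\Delta\ge\tanh\frac{\tau n}{24}\ge\tanh\frac3{\sqrt\kappa}\ge\frac{3\tanh1}{\sqrt\kappa}>\frac9{4\sqrt\kappa}\ge\frac{2\sqrt\kappa}{\kappa-1}.$$
Here we used $\kappa\ge9$ and the concavity of $\tanh$ on $[0,1]$. Theorem IV.2 applies. $\square$

**Remark.** For $\theta=0$, the safeguarding condition of [1], [2] requires, for some $\delta_0>0$,
$$\rho\le\frac{\alpha\mu+d_{\min}}{d_{\max}}\Big(\frac1{\alpha L+d_{\max}}-\delta_0\Big).$$
On the path above, with $\delta_0=1/2$, the right side tends to $1.35$ as $\alpha\to0$. So the divergent instances are safeguarded. Without idling they converge linearly for small $\varepsilon$, by [2, Theorem 3.3]. All their local costs even have the same minimizer. For $\rho=1$ and $\kappa=31$, the values that correspond to the experiments of [1], an average of 13 idle nodes is enough for divergence on an arbitrarily long path.

## V. Extensions: Network Newton with idling

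The Network Newton method NN-1 [4] is DQN with $\theta=1$ and with the inverse diagonal Hessian blocks as corrections [2]. With the idling mechanism of [1], it reads
$$x^{k+1}=x^k-\varepsilon\,(\mathbb I+\mathbb A_k^{-1}\mathbb B_k)\mathbb A_k^{-1}h^k,\tag{21}$$
where now $\mathbb A_k=\alpha\nabla^2F(x^k)+2\mathbb D$ and $B_k=G_k+D_k$. Its approximate inverse Hessian is symmetric, but this does not remove the bias.

**Theorem V.1.** Let A1–A3 hold, and let $p\in(0,1)$. There is a positive vector $\pi$, depending only on $W$ and $p$, such that the iterates (21) satisfy (12), with $x^\pi$ the minimizer of $\sum_i\pi_if_i$. This vector is constant if and only if $w_{11}=\dots=w_{nn}$.

*Proof.* Put $\Gamma=\frac12D^{-1}$. Since $\mathbb A_k^{-1}=\frac12\mathbb D^{-1}+O(\alpha)$, recursion (3) holds with
$$K_k=\tfrac12(I+\Gamma B_k)D^{-1}\mathcal L_k,\qquad R_k=\tfrac1{2p}(I+\Gamma B_k)D^{-1}Y_k.$$
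This $K_k$ is one half of the matrix in Lemma III.1 for the gains $1/(2d_i)$, plus $\frac14D^{-2}D_k\mathcal L_k$. So (4) holds with $\eta=3/4$. Let $v$ be the positive left null vector of $E(K_k)$, and let $\pi=E(R_k)^Tv$. The proof of Theorem IV.1 uses only (3), (4) and these two definitions. It therefore gives the first claim.

Let $B=G+D=\sum_eB_e$, where $B_e=w_{ij}(e_i+e_j)(e_i+e_j)^T$. The argument that led to (6) gives
$$E(R_k)=R=\tfrac12(I+p\Gamma B)D^{-1},\qquad E(K_k)=p^2\Big(R\mathcal L+\frac q2\,\Gamma\sum_eB_eD^{-1}\mathcal L_e\Big).$$
Here $B_eD^{-1}\mathcal L_e=w_{ij}^2(d_i^{-1}-d_j^{-1})(e_i+e_j)(e_i-e_j)^T$. Hence $v^TE(K_k)=0$ means that
$$\mathcal L\pi=-\frac q4\,\mathcal L''D^{-1}\mathbf 1,$$
where $\mathcal L''$ is the Laplacian with the positive edge weights $w_{ij}^2(v_i/d_i+v_j/d_j)$. So $\pi$ is constant exactly when $D^{-1}\mathbf 1$ is constant. $\square$

## VI. A numerical example

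We illustrate the results by an exact computation on the path with three nodes. Rule (18) gives edge weights $1/6$, so $(d_1,d_2,d_3)=(1/6,1/3,1/6)$. Let $p=1/2$.

For $\Gamma_i=I$, formula (5) gives $-K_{12}=7/8$ and $-K_{21}=1/3$. By symmetry, $v\propto(8,21,8)$, and (7) gives
$$\pi\propto(117,\,134,\,117).$$
For $f_i(y)=\frac12(y-b_i)^2$ with $b=(0,1,0)$, the solution is $x^*=1/3$. As $\alpha\to0$, the method instead settles at $x^\pi=67/184\approx0.364$, for every $\varepsilon\in(0,1]$.

For $\Gamma_i=\operatorname{diag}(1,0)$, the first coordinate has these weights, and the second has equal weights. With $T=\{2\}$, we get $\Delta=17/552$. Condition (15) then holds for $\kappa\ge4300$, so divergence already occurs on three nodes.

Finally, $c=1/42$ in (17) gives the gains $(8/9,\,3/13,\,8/9)$. Now $-K_{12}=8/9$ and $-K_{21}=6/13$. Thus $v=(9/56,\,13/42,\,9/56)$, and (7) gives $\pi=(1,1,1)$.

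## VII. Conclusion

When idling persists, the two communication rounds of DQN are dependent, and this changes the problem that the method solves. We identified the resulting weights and showed that they can concentrate on a bounded number of nodes. In the worst case, the method tolerates only on the order of $1/(\rho\sqrt\kappa)$ idle nodes per iteration. The gains (17) remove both the bias and the instability, with no additional communication per iteration.

Our results concern constant corrections and sufficiently small $\alpha$. The admissible range of $\alpha$ depends on the network and on $p$, and we have not estimated it. The negative results on large networks are worst case statements, so they are compatible with the moderate errors that [1] observes on random geometric graphs. It remains open to find the weights on such graphs, to close the gap between the constants 4 and 72, and to treat corrections that change with the iterates.
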